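# Controller order required to synchronize networks of boundary-controlled heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the least order of identical linear time-invariant controllers that synchronize a network of one-dimensional reaction-diffusion equations. Each agent is actuated at one end, and its controller receives only the weighted sum of relative outputs at the other end. The graph has nonnegative weights and a spanning tree. For a fixed graph and a large reaction coefficient $\rho$, the least order grows like $\rho^{1/2}$, $\rho^{3/2}/\log^2\rho$ or $\rho^{3/2}$, according as the coupling matrix has one, two, or at least three distinct nonzero eigenvalues. For fixed $\rho>0$, it grows linearly with the number of agents on unweighted directed rings and undirected paths.

## 1. Introduction

Synchronization of identical linear systems is usually analyzed one eigenvalue at a time. In finite dimensions, a network synchronizes exactly when a single agent is stable in feedback with each nontrivial eigenvalue of the coupling matrix [3]. Xia and Scardovi [16] extended this criterion to input-output relations with a property called input-resilience, which they verified for parabolic equations with Neumann boundary inputs. Their framework allows an agent to be a plant in series with a controller, and they propose control design as the next step.

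Their worked example [16, Sect. 5.4] is the case $\rho=0$, $u_j=v_j$ of the network

$$
\left\{\begin{aligned}
\partial_t x_j&=\partial_\xi^2x_j+\rho x_j \quad\text{on }\mathbb R_{\ge0}\times[0,1],\\
\partial_\xi x_j(t,0)&=0,\qquad \partial_\xi x_j(t,1)=u_j(t),\\
y_j(t)&=x_j(t,0),
\end{aligned}\right.
\qquad v_j=\sum_{i=1}^n\sigma_{ji}(y_i-y_j),
\tag{1.1}
$$

where $j=1,\dots,n$. They find that a directed ring of three agents synchronizes only for a bounded interval of gains. In this paper, we determine how far the example can be improved by giving every agent the same controller of order $r$,

$$
\dot z_j=A_cz_j+B_cv_j,\qquad u_j=C_cz_j+D_cv_j,\qquad z_j(t)\in\mathbb C^r.
\tag{1.2}
$$

Synchronizing (1.1) with $\rho>0$ is equivalent to synchronizing the heat equations of [16] at the exponential rate $\rho$.

The criterion might suggest that a network is about as easy to control as one agent. We show that it is much harder. An agent has about $m=\sqrt\rho/\pi$ unstable modes. For a fixed graph with nonnegative weights and a spanning tree, and for large $m$, the least order is as follows, up to constant factors.

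| Distinct nonzero eigenvalues | Example (unit weights) | Least order |
|---|---|---|
| one | complete graph, directed chain | $m$ |
| two | directed ring of three agents | $m^3/\log^2m$ |
| three or more | directed ring of four agents | $m^3$ |

The first row is the problem of stabilizing a single agent and serves as a benchmark. In the last row, we also identify the dependence on the graph, which is through a conformal invariant of the spectrum. On unweighted directed rings and undirected paths with $n\ge4$, the least order is comparable to $nm^3$ for large $m$, uniformly in $n$.

Finite-dimensional stabilizing controllers for parabolic equations are constructed in [5, 6, 8, 15], among other works. These constructions do not give the least order for a network. The closest work on limitations is that of Qi, Qiu and Chen [11]. They use gain-margin theory, in the tradition of Khargonekar and Tannenbaum [7], to relate delay, unstable poles and graph spectrum for discrete-time agents on undirected graphs. Tegling, Bamieh and Sandberg [13] show that high-order consensus with fixed gains fails on growing graphs whose connectivity tends to zero. Here the plant has no delay and no zeros, and the controller may be tuned to the graph.

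The design problem is one of simultaneous stabilization. It is known that two plants lead to interpolation by units [14], that the order needed for such interpolation is not bounded by the order of the plant [12], and that three plants lead to theorems of Picard type [2]. We use these ideas, together with Pólya's finite-difference method for integer-valued functions [10]. To our knowledge, the last two growth rates in the table and the linear dependence on $n$ are new.

The bounds have a simple interpretation. A controller of order $r$ can compensate about $r$ stable modes, and the remaining modes act like a delay of length about $1/r$. The unstable poles sum to about $m^3$. With three eigenvalues, the product of these two quantities must stay bounded. With two, it can grow like $\log^2m$.

Section 2 fixes notation, and Section 3 states the main results. The lower bounds are proved in Section 4 and the matching controllers are constructed in Section 5. Section 6 treats rings and paths. Tools from function theory are collected in the Appendix.

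## 2. Notation and Preliminaries

Half-planes are written $\mathbb C_{>a}=\{\operatorname{Re}s>a\}$, and similarly $\mathbb C_{\ge a}$ and $\mathbb C_{<a}$. The unit disk is $\mathbb D$ and the Riemann sphere is $\hat{\mathbb C}$. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The positive constants $c,C,C_0,C_1,\dots$ and all implied constants are absolute unless a dependence is stated.

### 2.1. Networks

Define the coupling matrix $L$ by $v=Ly$. The following is assumed throughout.

**Assumption 2.1.** We have $n\ge2$, the weights $\sigma_{ji}$ are nonnegative, and $0$ is a simple eigenvalue of $L$ (equivalently, the graph has a directed spanning tree).

Let $\Lambda$ be the set of distinct nonzero eigenvalues of $L$. It is invariant under conjugation, and it lies in $\mathbb C_{<0}$ by Gershgorin's theorem.

**Definition 2.2.** The controller (1.2) *synchronizes* (1.1) if every smooth solution satisfies $x_i(t)-x_j(t)\to0$ in $C^\infty([0,1])$ for all $i,j$. The least order of such a controller, with complex coefficients allowed, is denoted by $r_L(\rho)$.

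Write $\rho=\pi^2m^2$ with $m>0$ real. At the frequency $\pi^2s$, the transfer function of an agent is $1/D(s)$, where

$$
D(s)=\pi\sqrt{s-m^2}\,\sinh\!\big(\pi\sqrt{s-m^2}\big).
$$

This entire function has order $1/2$ and simple zeros $s_k=m^2-k^2$, $k=0,1,2,\dots$

### 2.2. The hyperbolic metric

Suppose $|\Lambda|\ge3$. The domain $S=\hat{\mathbb C}\setminus\Lambda$ is covered by $\mathbb D$, from which it inherits the metric $2|dz|/(1-|z|^2)$ of curvature $-1$. Let $\delta$ be the density of this metric on $S$, and let $d$ be the distance from $0$ to $\infty$. We set

$$
\gamma=\log\coth(d/4),\qquad\text{so that}\qquad\cosh\gamma=\coth(d/2).
$$

The length of the shortest non-contractible loop in $S$ based at $0$ is denoted by $\iota>0$.

## 3. Synchronization and controller order

We first record the form that the criterion of [16] takes for (1.1)–(1.2).

**Proposition 3.1.** *The following are equivalent.*

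(a) *Some controller of order at most $r$ gives $y_i-y_j\to0$ for all smooth solutions and all $i,j$.*

(b) *There are polynomials $p\ne0$ and $q$, with $\deg q\le\deg p\le r$, such that $\chi_\lambda=pD-\lambda q$ has no zero in $\mathbb C_{\ge0}$ for any $\lambda\in\Lambda$.*

(c) *Some controller of order at most $r$ makes all differences $x_i-x_j$ and $z_i-z_j$ of smooth solutions decay exponentially, the former in $C^\infty([0,1])$.*

*If $p$ and $q$ are real, the controller in* (c) *can be taken real.*

*Proof.* (a) ⇒ (b). Write the transfer function of the controller as $G(\pi^2s)=q(s)/p(s)$ in lowest terms. Suppose $\chi_\lambda(s)=0$ with $s\in\mathbb C_{\ge0}$. Then $p(s)\neq0$ by coprimeness. Set $\mu=\pi^2s$, take an eigenvector $a$ of $L$ for $\lambda$, and define

$$
x_j(t,\xi)=a_je^{\mu t}\cosh(\sqrt{\mu-\rho}\,\xi).
$$

This solves (1.1) with $v_j=\lambda a_je^{\mu t}$ and $u_j=G(\mu)v_j$. The pair $(v_j,u_j)$ is an input-output pair of a minimal realization of $G$, hence of every realization. Since $a$ is not a constant vector, (a) fails.

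(b) ⇒ (c). Realize $G(\pi^2s)=q(s)/p(s)$ with $\det(\pi^2s-A_c)$ proportional to $p(s)$. The differences $(x_j-x_n,z_j-z_n)$ solve the same equations with $L$ replaced by a matrix $\tilde L$ whose spectrum is $\Lambda$. The associated form satisfies Gårding's inequality, because $\|f\|_{C^0}^2\le\epsilon\|f'\|_{L^2}^2+C_\epsilon\|f\|_{L^2}^2$ for every $\epsilon>0$. Its operator is therefore sectorial with compact resolvent [16, Lemma 4.14].

An eigenvector for $\mu=\pi^2s$ has $x=y\cosh(\sqrt{\mu-\rho}\,\xi)$, where $(y,z)\ne0$ solves a square linear system. Triangularizing $\tilde L$ shows that its determinant is a nonzero constant times a product of the $\chi_\lambda(s)$. Thus the spectrum lies in $\mathbb C_{<0}$, and the semigroup is exponentially stable. Time derivatives of smooth solutions are solutions, so the identity $\partial_\xi^2x=\partial_tx-\rho x$ gives decay in $C^\infty$.

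The implication (c) ⇒ (a) is immediate. ∎

Each of these statements is equivalent to $r_L(\rho)\le r$. Translating $s$ in (b) shows that $r_L$ is nondecreasing. Our main results follow.

**Theorem 3.2 (Least order).** *Let $L$ satisfy Assumption 2.1. There is $\rho_0(L)$ such that, for $\rho\ge\rho_0(L)$,*

$$
r_L(\rho)\asymp
\begin{cases}
\rho^{1/2}&\text{if }|\Lambda|=1,\\
\rho^{3/2}/\log^2\rho&\text{if }|\Lambda|=2,\\
\rho^{3/2}/\gamma^2&\text{if }|\Lambda|\ge3.
\end{cases}
$$

*The implied constants do not depend on $L$, and the upper bounds are attained by real controllers.*

**Theorem 3.3 (Rings and paths).** *Let $L$ be the coupling matrix of the directed ring or the undirected path on $n$ agents, with unit weights. Then*

$$
1+r_L(\rho)\asymp1+n(\rho+\rho^{3/2})\qquad\text{uniformly in }n\ge4,\ \rho>0.
$$

*The upper bound is attained by real controllers.*

Theorem 3.2 also gives the best rates for the network of [16].

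**Corollary 3.4.** *Let $\rho=0$. Let $\omega_L(r)$ be the supremum of the $\omega$ for which some controller of order at most $r$ gives $e^{\omega t}(x_i-x_j)\to0$ for all smooth solutions and all $i,j$. For $r\ge r_0(L)$, in the three cases of Theorem 3.2 respectively,*

$$
\omega_L(r)\asymp r^2,\qquad \omega_L(r)\asymp(r\log^2r)^{2/3},\qquad \omega_L(r)\asymp(\gamma^2r)^{2/3}.
$$

*Proof.* Multiplying all signals by $e^{\omega t}$ replaces $\rho=0$ by $\omega$ and $A_c$ by $A_c+\omega$. Hence $\omega_L(r)=\sup\{\omega>0\mid r_L(\omega)\le r\}$ for large $r$. ∎

**Example 3.5.** The directed chain with unit weights has $\Lambda=\{-1\}$. For large $\rho$, its least order is comparable to $\rho^{1/2}$, whatever its length. Adding the edge that closes the chain into a ring raises the least order to about $n\rho^{3/2}$ when $n\ge4$.

**Remark 3.6.** This growth is an infinite-dimensional effect. If $D$ is replaced by a real monic polynomial of degree $k$, then order $k-1$ suffices for every graph and every location of the poles. Take $q=\kappa(s+1)^{k-1}$ and $p=(1+\epsilon s)^{k-1}$, with $\kappa$ large and then $\epsilon>0$ small. The zeros of $\chi_\lambda$ are then asymptotic to $-1$, $\kappa\lambda$ and $-1/\epsilon$.

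## 4. Lower bounds

The rest of the paper takes place in the frequency domain, and the letters $x,y,z,t,u$ no longer denote signals or time.

### 4.1. One eigenvalue

The next lemma shows that a stabilizing controller of order less than $N$ has exponentially small loop gain on the real axis beyond a multiple of $N^2$. No bound on its coefficients is assumed.

**Lemma 4.1.** *There is $C_0\ge2$ with the following property. Let $p\ne0$ and $q$ be polynomials of degree less than $N$ such that $\chi=pD-q$ has no zero in $\mathbb C_{>0}$. Set $X=(C_0N)^2$. Then $\operatorname{Re}(\chi'/\chi)>0$ on $\mathbb C_{>0}$, and*

(a) $2m\le C_0N$;

(b) $|q(x)|\le e^{-\sqrt x}\,|p(x)D(x)|$ *for real* $x\ge X$;

(c) $\operatorname{Re}(\chi'/\chi)(X)\le1$.

*Proof.* The function $\chi$ is entire of order $1/2$. By Hadamard's theorem, $\chi'/\chi=\sum_i(s-\mu_i)^{-1}$, summed over its infinitely many zeros. This proves positivity.

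In the three steps below, we regard $p,q,D,\chi$ as functions of $y=s-m^2$, so that $D(y)=\pi\sqrt y\sinh(\pi\sqrt y)$. The function $u=\log|\chi|$ is increasing on $\mathbb R_{\ge0}$, and Harnack's inequality gives

$$
\frac yt\,u'(y)\le\frac{m^2+y}{m^2+t}\,u'(y)\le u'(t)\le\frac ty\,u'(y),\qquad0<y\le t.
\tag{4.1}
$$

Let $p^*(y)$ and $q^*(y)$ be the maxima of $|p|$ and $|q|$ on $[0,y]$. We have $q^*>0$, since $q(0)=-\chi(0)\neq0$. Maxima over different intervals are compared using Lemma 8.1.

*Step 1.* Set $g=p^*D/q^*$ and $\epsilon=16^{-N}/2$. Suppose $g(y)=\epsilon$. Then $|pD|\le\epsilon q^*(y)$ on $[0,y]$, while $|q|\ge2\epsilon q^*(y)$ somewhere in $[y/4,y/2]$. Since $|\chi|$ is increasing,

$$
\epsilon q^*(y)\le|\chi(y/2)|\le|\chi(y)|\le2q^*(y).
$$

Hence $u'\lesssim N/y$ at some point of $[y/2,y]$, and by (4.1) on all of $[y,5y]$. Both $|\chi|$ and $|q|$ are therefore at most $e^{O(N)}q^*(y)$ on $[0,5y]$. It follows that

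$$
|pD|\le e^{O(N)}p^*(y)D(y)\quad\text{on }[0,5y].
$$

But $|p|\ge20^{-N}p^*(y)$ somewhere in $[4y,5y]$, so $e^{\pi\sqrt y}\le D(4y)/D(y)\le e^{O(N)}$. Every solution of $g(y)=\epsilon$ thus lies below $y_1=C_1N^2$, for some $C_1\ge2$. Since $g$ is continuous and tends to infinity, $g(y_1)>\epsilon$.

*Step 2.* For $y\ge y_1$, Step 1 gives

$$
q^*(y)\le(4y/y_1)^Nq^*(y_1)\le2(64y/y_1)^Np^*(y_1)D(y_1).
$$

Choose $t\in[y/2,y]$ with $|p(t)|\ge8^{-N}p^*(y_1)$. Then

$$
\frac{|p(t)D(t)|}{q^*(y)}\ge\exp\Big(\pi\sqrt{y/2}-N\log(y/N^2)-O(N)\Big).
$$

Because $\pi/\sqrt2>2$, the right side exceeds $e^{2\sqrt y}+2$ when $y\ge C_2N^2$. Using $|\chi(y)|\ge|\chi(t)|$, we obtain

$$
|p(y)D(y)|\ge|p(t)D(t)|-2q^*(y)\ge e^{2\sqrt y}|q(y)|,\qquad y\ge C_2N^2.
\tag{4.2}
$$

*Step 3.* In the range of (4.2), $u=\log|pD|+O(1)$. Let $t_1$ and $t_2$ maximize $|p|$ on $[y,2y]$ and $[4y,5y]$. Then $\log|p(t_2)/p(t_1)|=O(N)$, whereas $\log(D(t_2)/D(t_1))\asymp\sqrt y$. For $C_3$ large, the mean value theorem and (4.1) give

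$$
u'(y)\asymp y^{-1/2},\qquad y\ge y_3=C_3N^2.
\tag{4.3}
$$

If $m^2\ge y_3$, then $u'(m^2)\ge u'(y_3)/2$ by (4.1), and (4.3) gives $m\lesssim N$. The same bound is trivial if $m^2<y_3$. This proves (a) for large $C_0$.

Finally, $x\ge X$ implies $x-m^2\ge3x/4$. After enlarging $C_0$, (b) follows from (4.2) and (c) from (4.3). ∎

For the rest of this section, $p$ and $q$ satisfy Proposition 3.1(b) and $N=r+1$. The lemma applies to each $\chi_\lambda$. Part (a) is the lower bound of Theorem 3.2 for $|\Lambda|=1$.

### 4.2. Two eigenvalues

**Proposition 4.2.** *If $|\Lambda|=2$ and $m\ge m_0(\Lambda)$, then $N\gtrsim m^3/\log^2m$.*

*Proof.* We may assume $N\le m^3$, so that $X\lesssim m^6$. Let $\Lambda=\{\lambda_1,\lambda_2\}$ and define on $\mathbb C_{>0}$

$$
\psi=\frac1{2\pi i}\log\frac{\chi_{\lambda_1}}{\chi_{\lambda_2}}.
$$

By Lemma 4.1(b), the branch can be chosen so that $|\psi(x)|\le e^{-\sqrt x}$ for $x\ge X$. Fix $\beta$ with $e^{2\pi i\beta}=\lambda_1/\lambda_2$. Then $\beta\notin\mathbb Z$, and $\psi(s_k)\in\beta+\mathbb Z$ for $k<m$. We will find a point at which $\psi$ is close both to $0$ and to $\beta+\mathbb Z$.

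*Step 1.* Let $H=\chi_\lambda'/\chi_\lambda$. The Schwarz–Pick and Harnack inequalities, with Lemma 4.1(c), give

$$
|H'(s)|\le\frac{\operatorname{Re}H(s)}{\operatorname{Re}s}\le\frac{|s+X|^2}{X(\operatorname{Re}s)^2}.
$$

Thus $|\psi''(s)|\lesssim X|s|^2$ on $\mathbb C_{\ge1}$. Since $|\psi|\le1$ at $X$ and $X+1$, Taylor's formula gives first $|\psi'(X)|\lesssim X^3$ and then $|\psi(s)|\lesssim X^5|s|^4$. For large $m$,

$$
|\psi(s)|\le m^{31}|s|^4\quad\text{on }\mathbb C_{\ge1}.
\tag{4.4}
$$

Lemma 8.2(a), applied to $\psi(s)/(m^{31}s^4)$ on $\mathbb C_{>1}$, yields

$$
|\psi(x)|\le m^{O(1)}e^{-cx/N},\qquad2\le x\le X.
\tag{4.5}
$$

*Step 2.* The function $g(z)=\psi(m^2-z^2)-\beta$ is even and holomorphic on $|z|\le3m/4$, and takes integer values at the integers there. For large $m$, (4.4) gives $|g|\le m^{40}$ on this disk. Cauchy's estimate then gives $|g^{(41)}|=O(1/m)$ on $[-m/2,m/2]$.

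The 41st differences of $g$ at the integers of this interval are therefore integers of modulus less than one, so they vanish. At these integers, $g$ agrees with an even polynomial of degree at most $40$, which we write as $P(-z^2)$. By Newton's formula at $0,\dots,40$, the coefficients of $P$ are $O(m^{40})$ and belong to $\frac1{40!}\mathbb Z$, and $P(0)\in\mathbb Z$. In particular, $P(y)\in\mathbb Z$ whenever $y$ is a multiple of $40!$.

The function $\psi(s)-\beta-P(s-m^2)$ is bounded by $m^{O(1)}|s|^{20}$ on $\mathbb C_{>1}$, and it vanishes at $s_k$ for $0\le k\le m/2$. Dividing by $s^{20}$ and applying Lemma 8.2(b), we get

$$
|\psi(x)-\beta-P(x-m^2)|\le m^{O(1)}e^{-cm^3/x},\qquad m^2\le x\le X.
\tag{4.6}
$$

*Step 3.* Take $x=m^2+y$, where $y$ is a multiple of $40!$ between $\frac12\sqrt{Nm^3}$ and $\sqrt{Nm^3}$. By Lemma 4.1(a), $x\le X$ and $x\asymp\sqrt{Nm^3}$. Combining (4.5) and (4.6),

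$$
\operatorname{dist}(\beta,\mathbb Z)\le m^{O(1)}e^{-c\sqrt{m^3/N}}.
$$

The left side exceeds $1/m$ for large $m$. Hence $\sqrt{m^3/N}\lesssim\log m$. ∎

### 4.3. Three or more eigenvalues

The logarithm is now replaced by the inverse of a covering map. This function is bounded, so the polynomial factors in the preceding proof disappear.

**Proposition 4.3.** *If $|\Lambda|\ge3$, then for every $m>0$,*

$$
N\gtrsim\gamma^{-2}m^2\big(1+\min\{m,\iota m^2\}\big).
$$

*In particular, $N\gtrsim m^3/\gamma^2$ for $m\ge1/\iota$.*

*Proof.* The functions $pD$ and $q$ have no common zero in $\mathbb C_{>0}$. Hence $F=pD/q$ maps $\mathbb C_{>0}$ into $S$, and $F(s_k)=0$ for $k<m$. With $R=\max_\Lambda|\lambda|$, Lemma 4.1(b) gives $|F(x)|\ge Re^{\sqrt x}$ for $x\ge X$.

Let $\phi:\mathbb D\to S$ be a universal covering with $\phi(0)=\infty$. On the disk $\{|w|>R\}\cup\{\infty\}$, the branch of $\phi^{-1}$ vanishing at $\infty$ is bounded by $R/|w|$, by Schwarz's lemma. Lift $F$ to $h:\mathbb C_{>0}\to\mathbb D$ using this branch at $F(X)$. Then $|h|\le e^{-C_0N}$ on $[X,\infty)$, and Lemma 8.2(a) gives

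$$
|h(x)|\le e^{-cx/N},\qquad0<x\le X,\qquad c=2/(\pi C_0).
\tag{4.7}
$$

Set $k_0=\lfloor\frac14\min\{m,\iota m^2\}\rfloor$. For $1\le k\le k_0$, the hyperbolic distance in $\mathbb C_{>0}$ from $s_{k-1}$ to $s_k$ is

$$
\log(s_{k-1}/s_k)<4k/m^2\le\iota.
$$

Distinct points of $\phi^{-1}(0)$ are at distance at least $\iota$. By the Schwarz–Pick inequality, $h$ therefore takes one value $\zeta\in\phi^{-1}(0)$ at all of $s_0,\dots,s_{k_0}$. Define

$$
\tilde h=\frac{h-\zeta}{1-\bar\zeta h},\qquad\Sigma_0=\sum_{k=0}^{k_0}s_k\asymp m^2(1+k_0),\qquad x=\max\{m^2,\sqrt{N\Sigma_0}\}.
$$

Lemma 4.1(a) gives $\Sigma_0\le(C_0N)^3$ and $x\le X$. If $x=m^2$, then $\tilde h(x)=0$. Otherwise, Lemma 8.2(b) gives $|\tilde h(x)|\le e^{-2\sqrt{\Sigma_0/N}}$.

Together with (4.7), this shows that $|h(x)|$ and $|\tilde h(x)|$ are both at most $e^{-t}$, where $t=c\sqrt{\Sigma_0/N}$. The triangle inequality through $h(x)$ gives

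$$
d\le\operatorname{dist}_{\mathbb D}(0,\zeta)\le4\operatorname{artanh}e^{-t}.
$$

Thus $t\le\gamma$, that is, $N\ge c^2\Sigma_0/\gamma^2$. ∎

## 5. Construction of controllers

By monotonicity, we may assume that $m$ is not an integer. There are then $\nu=\lceil m\rceil$ positive zeros $s_k$ of $D$, and the others are negative. For an integer $N\ge2m$, now a design parameter, define

$$
E(s)=\prod_{k>N}\Big(1-\frac s{s_k}\Big),\qquad B(s)=\prod_{k<m}\frac{s-s_k}{s+s_k},\qquad\tau=\frac2N,\qquad\Sigma=2\sum_{k<m}s_k.
$$

We have $\Sigma\le2m^2(m+1)$ and $\sum_{k>N}|s_k|^{-1}\le\tau$. In particular, the Taylor coefficients of $E$ are dominated by those of $e^{\tau s}$. The inequality $|1-\prod a_k|\le\sum|1-a_k|$ for $|a_k|\le1$ gives, on $\mathbb C_{\ge0}$,

$$
|E|\ge1,\qquad|1-1/E|\le\tau|s|,\qquad|B|\le1,\qquad|1-B|\le\Sigma/|s|.
\tag{5.1}
$$

Let $\mathcal R$ denote the real proper rational functions with all poles in $\mathbb C_{<0}$, and let $\|\cdot\|$ be the supremum norm on $\mathbb C_{\ge0}$.

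**Lemma 5.1.** *Let $U,V\in\mathcal R$ have degree at most $J$, with $U(\infty)\ne0$, $V(\infty)=0$ and $U(s_k)=0$ for $k<m$. Suppose $U-\lambda V/E$ has no zero in $\mathbb C_{\ge0}$ for any $\lambda\in\Lambda$. Then a real controller of order at most $N+2J$ synchronizes the network.*

*Proof.* Factor $D=D_+D_-E$, where $D_+=\prod_{k<m}(s-s_k)$ and $D_-$ is a real Hurwitz polynomial of degree $N+1-\nu$. Write $U=D_+a/f$ and $V=b/f$, with $f$ Hurwitz of degree at most $2J$. For $\epsilon>0$, set $p=a(1+\epsilon s)^N$ and $q=bD_-$. Then $\deg q\le\deg p\le N+2J$, and

$$
\chi_\lambda=fD_-E\,(1+\epsilon s)^N\left(U-\frac{\lambda V}{(1+\epsilon s)^NE}\right).
$$

The function $U-\lambda V/E$ tends to $U(\infty)$ at infinity, so it is bounded away from zero on $\mathbb C_{\ge0}$. Since $V(\infty)=0$, we have $\|V(1+\epsilon s)^{-N}-V\|\to0$ as $\epsilon\to0$. Proposition 3.1(b) thus holds for small $\epsilon$. ∎

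**Lemma 5.2.** *Let $f$ be entire and real on $\mathbb R$, with $|f(s)|\le e^{\theta|s|}$ for some $\theta>0$. Let $R\ge2m^2$. There is $Y\in\mathcal R$ of degree at most $\nu$ such that $Y(s_k)=f(s_k)$ for $k<m$ and*

$$
\log\|Y\|\le\min\{\theta\Sigma,\ 2+4\theta R+2\Sigma/R\}.
$$

*Proof.* By Lemma 8.3, it suffices to find a real holomorphic interpolant for each bound. For the first, take $f(s(1-B(s)))$ and use (5.1). For the second, take

$$
Y(s)=B(s)\sum_{k<m}\frac{f(s_k)}{B'(s_k)(s-s_k)}.
$$

By the residue theorem,

$$
\frac{B(s)}{2\pi i}\oint_{|z|=R'}\frac{f(z)\,dz}{B(z)(s-z)}=
\begin{cases}Y(s),&|s|>R',\\Y(s)-f(s),&|s|<R',\end{cases}
$$

whenever $R'\ge R$. On these circles, $|1/B|\le e^{2\Sigma/R}$. Using $R'=R$ for $|s|\ge2R$ and $R'=4R$ otherwise gives $\|Y\|\le3e^{4\theta R+2\Sigma/R}$. ∎

### 5.1. One eigenvalue

**Proposition 5.3.** *If $|\Lambda|=1$ and $m>1$, a real controller of order $O(m)$ synchronizes the network.*

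*Proof.* The eigenvalue $\lambda$ is real. Apply Lemma 5.2 with $f=(1+s/m^2)^N$, $\theta=N/m^2$ and $R=2m^2$. The function $T=Y/f$ satisfies $T(s_k)=1$ for $k<m$, and $|T(s)|\le e^{O(N)}(m^2/|s|)^N$ on $\mathbb C_{\ge0}$.

Let $\tilde E$ be the Taylor polynomial of $E$ of degree $N-1$. Comparison with the exponential series shows that $(e\tau|s|/N)^N$ bounds $|E-\tilde E|$ when $\tau|s|\le N$, and bounds both $|\tilde E|$ and $1$ otherwise. Hence $|1-\tilde E/E|\le2(e\tau|s|/N)^N$ on $\mathbb C_{\ge0}$, and

$$
\|T(1-\tilde E/E)\|\le(Cm^2/N^2)^N<1
$$

for a suitable $N\asymp m$. Apply Lemma 5.1 with $U=1-T$ and $V=-T\tilde E/\lambda$. ∎

### 5.2. Two or more eigenvalues

The next lemma provides a rational function $T$ of controlled norm that equals one at the unstable poles and is nearly divisible by $1/E$.

**Lemma 5.4.** *Let $m\to\infty$, and let $t=t(m)>0$ satisfy*

$$
M:=\exp(20\min\{t,t^2\})\le m^{1/10}.
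$$

*Set $N=\lceil m^3/t^2\rceil$. There are $Y,T\in\mathcal R$ of degree at most $3\nu$, vanishing at infinity, such that $T(s_k)=1$ for $k<m$, $\|T\|\le(1+o(1))M$, and*

$$
\big\|e^{K|T|}\,(Y/E-T)\big\|\to0\qquad\text{for every fixed }K\ge0.
\tag{5.2}
$$

*Proof.* Set $\epsilon=m^{-1/10}$. For large $m$, we have $t\le\log m$, $m^2\le N$ and $\Sigma\le4m^3$. Lemma 5.2, with $f=E$, $\theta=\tau$ and $R=m^3/t$, gives an interpolant $Y_0$ with

$$
\log\|Y_0\|\le\min\{8t^2,2+16t\}\le\log M.
$$

Define $Y=Y_0(1-B)/(1-(1-\epsilon)B)$. Then $Y(s_k)=E(s_k)$ for $k<m$, and (5.1) gives

$$
\|Y\|\le\frac{2M}{2-\epsilon},\qquad|Y(s)|\le\frac{M\Sigma}{\epsilon|s|}\le\frac{4t^2N}{\epsilon^2|s|}\quad\text{on }\mathbb C_{\ge0}.
$$

On $\mathbb C_{>-\epsilon N}$, the $k$th factor of $E$ has modulus at least $\exp(-2\epsilon N/|s_k|)$, so $|1/E|\le e^{4\epsilon}$. By Lemma 8.3, some $W\in\mathcal R$ of degree at most $\nu$ obeys the same bound on that half-plane and agrees with $1/E$ at the $s_k$, $k<m$. Set $T=YW$.

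Only (5.2) remains, and $Y/E-T=Y(1/E-W)$. Let $s\in\mathbb C_{\ge0}$. If $|s|\ge N/\epsilon^3$, then $|Y(s)|\le4t^2\epsilon=o(1)$, which suffices. If $|s|\le N/\epsilon^3$, the Blaschke factors $b_k=(s-s_k)/(s+s_k+2\epsilon N)$ of the larger half-plane satisfy

$$
1-|b_k|^2=\frac{4(\operatorname{Re}s+\epsilon N)(s_k+\epsilon N)}{|s+s_k+2\epsilon N|^2}\ge\epsilon^8.
$$

Therefore

$$
|1/E-W|\le2e^{4\epsilon}\prod_{k<m}|b_k|\lesssim e^{-m\epsilon^8/2}=e^{-1/(2\epsilon^2)}.
$$

Since $e^{K|T|}|Y|\le e^{2(K+1)/\epsilon}$ for large $m$, (5.2) follows. ∎

The following result completes the proof of Theorem 3.2.

**Proposition 5.5.** *For $m\ge m_0(\Lambda)$, the network is synchronized by a real controller of order*

(a) $O(m^3/\log^2m)$ *if* $|\Lambda|=2$;

(b) $O(m^3/\gamma^2)$ *if* $|\Lambda|\ge3$.

*Proof.* In each case we choose $t$ and real polynomials $P$ and $Q(z)=zQ_1(z)$, with $P(1)=0$ and $P(0)\ne0$. With $Y,T$ from Lemma 5.4, set $U=P(T)$ and $V=YQ_1(T)$. These have degree at most $3\nu\max\{\deg P,\deg Q\}$, and

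$$
U-\lambda V/E=(P-\lambda Q)(T)-\lambda Q_1(T)\,(Y/E-T).
\tag{5.3}
$$

Lemma 5.1 applies once the first term on the right strictly dominates the second.

Proof of (a). Take $t=(\log m)/200$. Using principal roots, define $P,Q$ by

$$
P(z)-\lambda_iQ(z)=(1+\alpha_iz)^\nu,\qquad\alpha_i=(-\lambda_i)^{1/\nu}-1,\qquad i=1,2.
$$

They are real because $\Lambda$ is invariant under conjugation. Evaluation at $0$ and $1$ gives $Q(0)=0$, $P(0)=1$ and $P(1)=0$. There is $K=K(\Lambda)$ with $|\alpha_i|\le K/\nu$. For large $m$ and $|z|\le2m^{1/10}$,

$$
|(P-\lambda_iQ)(z)|\ge e^{-2K|z|},\qquad|Q_1(z)|\le\frac{2Ke^{K|z|}}{|\lambda_1-\lambda_2|}.
$$

By (5.2) with $3K$ in place of $K$, the first term of (5.3) dominates for large $m$. The order is at most $N+O(m^2)\lesssim m^3/\log^2m$.

Proof of (b). Take $t=\gamma/100$. Since $\log\cosh\gamma\ge\frac14\min\{\gamma,\gamma^2\}$, we can fix $M'$ with $1<M<M'<\cosh\gamma$. Let $\phi$ be the covering of Lemma 8.5. The function $F(z)=\phi(z/\cosh\gamma)$ is real and meromorphic near the disk $|z|\le M'$. It omits $\Lambda$, has a pole at $0$, and vanishes at $1$.

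Let $Q$ be the monic polynomial whose zeros are the poles of $F$ in this disk. Then $QF-\lambda Q$ is holomorphic and zero-free there. Let $P$ be $z-1$ times a Taylor polynomial of $QF/(z-1)$, long enough that every $P-\lambda Q$ is still zero-free on the closed disk. In particular, $P(0)\ne0$.

The polynomials $P,Q$ do not depend on $m$. By Lemma 5.4, the first term of (5.3) dominates for large $m$. The order is at most $N+C(\Lambda)m$, which is $O(m^3/\gamma^2)$ for large $m$. ∎

## 6. Rings and paths

In this section we prove Theorem 3.3. We have $\Lambda=\{\Phi(e^{i\varphi_k})\mid1\le k<n\}$, where

$$
\begin{aligned}
\Phi(z)&=z-1,&\varphi_k&=2\pi k/n&&\text{for the ring},\\
\Phi(z)&=z+z^{-1}-2,&\varphi_k&=\pi k/n&&\text{for the path}.
\end{aligned}
$$

In both cases, $\Phi$ maps $\{|z|>1\}\cup\{\infty\}$ conformally onto a subset of $S\setminus\{0\}$ and fixes $\infty$. The lower bound follows from Proposition 4.3 and the next lemma.

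**Lemma 6.1.** *Uniformly in $n\ge4$, we have* (a) $\iota\gtrsim1$ *and* (b) $\gamma^2\lesssim1/n$.

*Proof.* Proof of (a). Let $t=\min_\Lambda|\lambda|$. The eigenvalues with $k=1,2,3$ have moduli and mutual distances comparable to $t$. By Lemma 8.4, $\delta\gtrsim1/t$ on $|w|<t$. Every non-contractible loop based at $0$ leaves this disk.

Proof of (b). Let $z=e^{1/n+i\varphi}$ and $t=|\Phi'(z)|/n$. We claim that three eigenvalues lie within $O(t)$ of $\Phi(z)$ and have mutual distances $\gtrsim t$. This is clear for the ring.

For the path, we may assume $\varphi\in[0,\pi]$, and then $t\asymp(\sin\varphi+1/n)/n$. Take three consecutive indices with $|\varphi_k-\varphi|\le3\pi/n$. Their eigenvalues are within $O(t)$ of $\Phi(z)$, and consecutive ones differ by

$$
4\sin\frac{\pi}{2n}\,\sin\frac{(2k+1)\pi}{2n}\asymp t.
$$

This proves the claim.

By Lemma 8.4, the density $\delta_1=(\delta\circ\Phi)|\Phi'|$ is $\gtrsim n$ on $|z|=e^{1/n}$. For a large constant $C$, it therefore dominates

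$$
\delta_0(z)=\frac1{|z|\sinh(\log|z|+C/n)}
$$

on that circle. Here $\delta_0$ is the hyperbolic density of $\{|z|>e^{-C/n}\}\cup\{\infty\}$. The comparison principle of Section 8.2 gives $\delta_1\ge\delta_0$ for $|z|\ge e^{1/n}$.

Every curve from $0$ to $\infty$ in $S$ crosses the image of the circle. Integrating from the last crossing,

$$
d\ge\int_{(1+C)/n}^\infty\frac{du}{\sinh u}=\log\coth\frac{1+C}{2n}.
$$

Consequently $\gamma\le2/(e^{d/2}-1)\lesssim n^{-1/2}$. ∎

*Proof of the upper bound in Theorem 3.3.* We use the notation of Section 5. Let $g(z)=\alpha(1+\beta z)$ with $\alpha,\beta$ real, and set $U=B$ and $V=(1-B)g(B)$. By (5.1), on $\mathbb C_{\ge0}$,

$$
\big|(U-\lambda V/E)-\big(B-\lambda(1-B)g(B)\big)\big|\le\tau\Sigma\,|\lambda g(B)|.
$$

It suffices to choose $g$ so that, for $|z|\le1$ and $\lambda\in\Lambda$, the denominator below is nonzero and

$$
\left|\frac{g(z)}{(1-z)g(z)-z/\lambda}\right|\lesssim n.
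\tag{6.1}
$$

Lemma 5.1 then applies with $N\asymp1+m+n\Sigma$ and gives order $O(1+n(m^2+m^3))$.

The denominator equals $\alpha(1-a_+z)(1-a_-z)$, where $a_++a_-=1-\beta+1/(\alpha\lambda)$ and $a_+a_-=-\beta$. When $a_+\ne a_-$, the quotient in (6.1) is

$$
\frac{c_+}{1-a_+z}+\frac{c_-}{1-a_-z},\qquad c_\pm=\pm\frac{a_\pm+\beta}{a_+-a_-}.
$$

We therefore need $1-|a_\pm|\gtrsim1/n$ and $|c_\pm|\lesssim1$. Set $\kappa=1-1/(2n)$.

For the ring, $1/\lambda=-1/2+ib$ with $|b|\le n/(2\pi)$. Take $\alpha=n$ and $\beta=\kappa$. Then $2a_\pm=ib/n\pm\sqrt{4\kappa-b^2/n^2}$, so $|a_\pm|=\sqrt\kappa$ and $|a_+-a_-|\ge1$. Both requirements hold.

For the path, $4/n^2\le-\lambda\le4$. Take $\alpha=n^2/4$ and $\beta=-\kappa^2$. Then $0<a_++a_-\le2\kappa-3/(4n^2)$. Hence $a_\pm=\kappa e^{\pm i\vartheta}$ with $1/n\lesssim\vartheta<\pi/2$, and

$$
|c_\pm|=\frac{|e^{i\vartheta}-\kappa|}{2\sin\vartheta}\lesssim1.
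$$

Both requirements hold again. ∎

## 7. Conclusion

We have determined, up to constant factors, how far identical finite-order controllers can improve the heat-equation network of [16]. Each decoupled system can be stabilized with order proportional to its number of unstable modes. With two distinct nonzero eigenvalues the required order is almost cubic in that number, and with three it is cubic.

The lower bounds concern the architecture (1.2). They do not cover controllers that differ between agents, exchange internal states, or measure absolute outputs. We have not optimized the constants or the thresholds $\rho_0(L)$, and the threshold obtained for two eigenvalues is very large.

## 8. Appendix

The facts below are classical, or are short consequences of classical results.

### 8.1. Polynomials and bounded holomorphic functions

**Lemma 8.1 (Chebyshev).** *If $f$ is a complex polynomial of degree at most $N$ and $J\subseteq I$ are compact real intervals of positive length, then $\max_I|f|\le(4|I|/|J|)^N\max_J|f|$.*

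**Lemma 8.2.** *Let $f$ be holomorphic on $\mathbb C_{>a}$ with $|f|\le1$, and let $x>a$.*

(a) *If $x\le X$ and $|f|\le e^{-b}$ on $[X,\infty)$ with $b>0$, then $|f(x)|\le\exp\big(-\frac{2b}\pi\frac{x-a}{X-a}\big)$.*

(b) *If $f$ vanishes at finitely many distinct points $t_i\in(a,x]$, then $|f(x)|\le\exp\big(-2\sum_i\frac{t_i-a}{x-a}\big)$.*

*Proof.* Translate so that $a=0$. The harmonic measure of the slit in $\mathbb C_{>0}\setminus[X,\infty)$ is $\frac2\pi\operatorname{Re}\arcsin(s/X)$, so (a) follows from the two-constants theorem. For (b), divide by $\prod_i(s-t_i)/(s+t_i)$ and use $(1-t)/(1+t)\le e^{-2t}$ on $[0,1]$. ∎

**Lemma 8.3 (Pick interpolation, see [4, Chpt. I]).** *Let $f$ be holomorphic on $\mathbb C_{>a}$, real on the real axis, and bounded by $M$. Given $\nu$ distinct real points in $\mathbb C_{>a}$, there is a real rational function of degree at most $\nu$ that agrees with $f$ at these points and is bounded by $M$ on $\mathbb C_{>a}$.*

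*Proof.* Normalize $a=0$ and $M=1$. The cases $\nu=0$ and $f$ constant are trivial. Otherwise, for one node $t$, write

$$
f=\frac{f(t)+bf_1}{1+f(t)bf_1},\qquad b=\frac{s-t}{s+t}.
$$

The function $f_1$ is real and bounded by one. By induction, replace it with a rational interpolant at the other nodes. ∎

### 8.2. Estimates for the hyperbolic metric

We use Ahlfors' comparison principle [1]: the ratio $\delta_0/\delta_1$ of two densities of curvature $-1$ has no interior maximum greater than one. It follows from $\Delta\log(\delta_0/\delta_1)=\delta_0^2-\delta_1^2$ in any local coordinate. Below, $|\Lambda|\ge3$.

**Lemma 8.4.** *Let $w\in\mathbb C\setminus\Lambda$ and $t>0$. If three points of $\Lambda$ lie within $O(t)$ of $w$ and have mutual distances $\gtrsim t$, then $\delta(w)\gtrsim1/t$.*

*Proof.* The Möbius map sending these points $\lambda_1,\lambda_2,\lambda_3$ to $0,1,\infty$ has spherical derivative

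$$
\frac{|\lambda_1-\lambda_2||\lambda_2-\lambda_3||\lambda_3-\lambda_1|}{|w-\lambda_1|^2|\lambda_2-\lambda_3|^2+|w-\lambda_3|^2|\lambda_2-\lambda_1|^2}\gtrsim\frac1t
$$

at $w$. It maps $S$ into $\hat{\mathbb C}\setminus\{0,1,\infty\}$, whose hyperbolic metric dominates a constant multiple of the spherical metric. Apply the Schwarz–Pick inequality. ∎

**Lemma 8.5.** *There is a universal covering $\phi:\mathbb D\to S$ with $\phi(\bar z)=\overline{\phi(z)}$, $\phi(0)=\infty$ and $\phi(\tanh(d/2))=0$.*

*Proof.* Normalize $\phi$ to have a pole with positive residue at $0$. By uniqueness, it commutes with conjugation. The positive real axis, traversed from $\infty$ to $0$, therefore lifts to a real interval $[0,\zeta]$.

To identify $\zeta$, we use a case of Minda's reflection principle [9]. On $\mathbb C_{<0}\setminus\Lambda$, the ratio $\delta(-\bar w)/\delta(w)$ tends to one at the imaginary axis and at infinity, and to zero at $\Lambda$. By the comparison principle, it is at most one.

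Reflecting the parts of a curve that lie in $\mathbb C_{<0}$ thus does not increase its length. So $d$ can be computed using curves in $\mathbb C_{\ge0}\cup\{\infty\}$. This subset of $S$ is simply connected, so all such curves from $\infty$ to $0$ lift to curves from $0$ to $\zeta$. Hence $d=2\operatorname{artanh}\zeta$. ∎
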